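# Uniform convergence of the smooth calibration error via the distribution of residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Nitanda bound the train–test gap of the smooth calibration error (CE), uniformly over a class of predictors, by an entropy integral of that class. We give a one-page proof of such a bound that uses only the Cauchy–Schwarz inequality, McDiarmid's inequality and chaining over the predictors. It yields their inequality, with their constants and at every confidence level, unless the class is small in both diameter and entropy. A second short argument yields it for every class when the failure probability is below a universal constant. Some restriction is unavoidable: we show that the inequality, as stated, fails for a class of three predictors when the failure probability is close to one. We also prove their two population bounds, in terms of covering numbers and Rademacher complexity, without any restriction.

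## 1 Introduction

A predictor is calibrated if the probabilities it reports match the frequencies of the labels. The smooth CE [2, 11] measures departure from this property by correlating the residual $Y-f(X)$ with Lipschitz functions of the prediction $f(X)$. Futami and Nitanda [8] study when a small smooth CE on the training data carries over to new data. Their main result, Theorem 1 of [8], bounds the gap by an entropy integral of the predictor class, with no term for the Lipschitz test functions.

Their proof rewrites the smooth CE as a linear program and studies its stability. It then constructs a max–min symmetrization, derives a variant of Massart's lemma for it, and applies chaining. This raises a question: *can the test functions be removed by a direct calculation?*

They can. Since the label is binary, a nonzero residual determines the prediction. Each test is therefore a function of a single real variable, the residual, and the Cauchy–Schwarz inequality bounds all tests at once by an $L_2$ distance between distribution functions. The second moment of this distance is an integral of variances. Chaining over the predictors completes the proof (Theorem 1). The argument needs no linear program, no symmetrization and no cover of the Lipschitz class.

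We then recover the inequality of [8] with its original constants (Theorem 2) and show that it cannot hold without some restriction (Proposition 1). Finally, we prove Corollary 1 and Theorem 2 of [8] exactly as stated there (Corollary 1 and Theorem 3 below).

## 2 Preliminaries

### 2.1 Problem setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal F$ be a nonempty class of predictors $f:\mathcal X\to[0,1]$. The training set $S_{\rm tr}$ and test set $S_{\rm te}$ are independent draws from $\mathcal D^n$. We write $P$, $P_n$ and $P_n'$ for averages over $\mathcal D$, $S_{\rm tr}$ and $S_{\rm te}$, and put $\nu=P_n'-P_n$. As usual, suprema are assumed measurable.

Let $N(u)$ be the smallest size of a $u$-cover of $\mathcal F$ in $\|\cdot\|_\infty$. The centers may be arbitrary predictors. Requiring them to lie in $\mathcal F$ only increases $N$, so our upper bounds hold under either convention.

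### 2.2 Calibration metric and concentration

Let $\mathcal H$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$, and put
$$\phi_{f,h}(x,y)=h(f(x))\,(y-f(x)).$$

**Definition 1 (Smooth CE [2]).** The smooth CE is $\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathcal H}P\phi_{f,h}$. Its training and test versions use $P_n$ and $P_n'$ in place of $P$.

All three lie in $[0,1]$. The definitions also give
$$|\phi_{f,h}|\le1,\qquad |\phi_{f,h}-\phi_{g,h}|\le2\|f-g\|_\infty. \tag{1}$$

We use McDiarmid's inequality and its standard consequences [4, Sections 2.5 and 6.1]. Suppose that $V$ is a function of $k$ independent variables and changes by at most $c$ when one variable is replaced. Then
$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2kc^2/8},\qquad \Pr\Big(V>\mathbb EV+c\sqrt{\tfrac k2\ln\tfrac1\delta}\Big)\le\delta. \tag{2}$$
For $m$ such functions,
$$\mathbb E\max_{j\le m}V_j\le\max_{j\le m}\mathbb EV_j+c\sqrt{\tfrac k2\ln m}. \tag{3}$$

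## 3 Uniform convergence of the smooth CE

Define the generalization gap and the entropy term by
$$\Delta=\sup_{f\in\mathcal F}|\mathrm{smCE}(f,S_{\rm te})-\mathrm{smCE}(f,S_{\rm tr})|,\qquad J=\inf_{0\le\epsilon\le1}\Big\{8\epsilon+24\int_\epsilon^1\sqrt{\frac{\ln N(u)}n}\,du\Big\}.$$
Theorem 1 of [8] asserts that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta\le J+2\sqrt{\frac{\ln(1/\delta)}n}. \tag{FN}$$
The lower limit of integration is misprinted in that statement; we follow the proof in [8].

Our basic bound has a smaller entropy term and an explicit additive constant. Complete proofs are in the appendices.

**Theorem 1.** *Let*
$$J^*=\inf_{0\le\epsilon\le1/3}\Big\{6\epsilon+18\int_\epsilon^{1/3}\sqrt{\frac{\ln N(u)}n}\,du\Big\},$$
*so that $J^*\le\frac34J$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le J^*+\frac7{\sqrt n}+2\sqrt{\frac{\ln(1/\delta)}n}.$$

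*Proof outline.* Write $\phi_{f,h}=\psi_h(y-f(x))$, where $\int(\psi_h')^2\le8/3$. Cauchy–Schwarz then shows that $\sup_h|\nu(\phi_{f,h}-\phi_{g,h})|$ has mean $O(\sqrt{a/n})$ when $\|f-g\|_\infty\le a$. By McDiarmid's inequality, its fluctuations have the smaller order $a/\sqrt n$. Along a chain of covers of $\mathcal F$, the means form a geometric series, and only the fluctuations are multiplied by the entropy. See Appendix A.1. ∎

The saving in the entropy term pays for $7/\sqrt n$ unless the class is small. For small classes, the confidence term pays for it at high confidence.

**Theorem 2.** *Inequality* (FN) *holds with probability at least $1-\delta$ under any one of the following conditions:*

- *(a) $J\ge28/\sqrt n$;*
- *(b) $\mathcal F$ contains two predictors with $\|f-g\|_\infty\ge0.9$;*
- *(c) $\delta\le\delta_0$, where $\delta_0>0$ is a universal constant.*

*It holds with no condition if $N(u)$ is replaced by $\max\{N(u),2\}$ in the definition of $J$.*

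The restrictions cannot simply be dropped.

**Proposition 1.** *For every $\delta<1$ sufficiently close to $1$, there are a distribution, a class of three predictors and a sample size for which* (FN) *has probability less than $1-\delta$.*

The proof of Theorem 1 also controls the population gap
$$\Delta_{\mathcal D}=\sup_{f\in\mathcal F}|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f,S_{\rm tr})|.$$

**Corollary 1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_{\mathcal D}\le J^*+\frac7{\sqrt n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$

This implies Corollary 1 of [8], whose right-hand side is $J+C_1/\sqrt n+3\sqrt{\ln(3/\delta)/n}$, with $C_1=7$.

The case studies in [8] use the Rademacher complexity $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f}\frac1n\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent uniform signs. A separate contraction argument gives the corresponding bound.

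**Theorem 3.** *There is a universal constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_{\mathcal D}\le4\mathfrak R_n(\mathcal F)+\frac C{\sqrt n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$

This implies Theorem 2 of [8], whose last term is $2\sqrt{\ln(2/\delta)/n}$.

## 4 Related work

The closest work is [8], and we retain its use of McDiarmid's inequality and of Dudley's chaining [6]. Błasiok et al. [2] treat a fixed predictor. They also prove the Lipschitz estimate in (1) and dominate the smooth CE by a Hilbert norm, that of the Laplace kernel. Fujisawa and Futami [7] give Rademacher bounds for classes closed under post-processing. Futami and Fujisawa [9] give algorithm-dependent bounds on expected gaps in terms of conditional mutual information.

Keeping the supremum over an outer class inside the increments, and chaining only over the inner class, is the idea behind Maurer's Gaussian chain rule [13]. Testing one-dimensional measures through their distribution functions is classical [3], and averaging over the offset of a geometric grid is folklore. We apply these ideas to the residual, where the increments can be bounded explicitly. Applying the textbook Dudley bound to the composite class also gives an inequality shaped like Theorem 1. However, it has a factor larger than one in front of $J$, so it does not imply (FN).

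For the Rademacher complexity of $\mathcal H\circ\mathcal F$, Golowich et al. [10] obtain a bound with a logarithmic loss. Chu and Raginsky [5] remove the loss, up to an unspecified constant factor, using the Bednorz–Latała theorem [1]. Our proof of Theorem 3 instead adapts Maurer's proof of vector contraction [14], and it preserves the constant $4$.

## 5 Conclusion and limitation

Passing to the distribution of residuals reduces uniform convergence of the smooth CE to a variance calculation and ordinary chaining.

We do not prove (FN) in its literal generality, where it is false. One range also remains undecided. The constant $\delta_0$ supplied by our proof is extremely small, and for classes satisfying neither (a) nor (b) we have not determined whether the exact constants of (FN) hold at a level such as $\delta=0.05$. In that range, Theorem 1 exceeds (FN) by at most $7/\sqrt n$. The two population bounds have no such limitation.

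## Appendix A. Proofs of the covering number bounds

### A.1 Proof of Theorem 1 and Corollary 1

Put
$$W(f)=\sup_{h\in\mathcal H}|\nu\phi_{f,h}|,\qquad W(f,g)=\sup_{h\in\mathcal H}|\nu(\phi_{f,h}-\phi_{g,h})|,\qquad \Gamma=\sup_{f\in\mathcal F}W(f).$$
A difference of suprema is at most the supremum of the differences, so $\Delta\le\Gamma$. Likewise, by Jensen's inequality,
$$\Delta_{\mathcal D}\le\sup_{f,h}|(P-P_n)\phi_{f,h}|\le\mathbb E[\Gamma\mid S_{\rm tr}]. \tag{4}$$

**Lemma 1.** *If $\|f-g\|_\infty\le a$, then $\mathbb EW(f,g)\le4\sqrt{a/(3n)}$, and replacing one observation changes $W(f,g)$ by at most $4a/n$. Both conclusions hold for $W(f)$ with $a=1/2$.*

*Proof.* The claims about replacing an observation follow from (1).

For $h\in\mathcal H$, set $k(s)=h(1-s)$ on $(0,1]$ and $k(s)=h(-s)$ on $[-1,0]$. The function $\psi(s)=sk(s)$ is Lipschitz on $[-1,1]$, and $\phi_{f,h}(x,y)=\psi(y-f(x))$. Almost everywhere, $(\psi')^2=(sk^2)'+s^2(k')^2$. Hence
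$$\int_{-1}^1(\psi')^2\le k(1)^2+k(-1)^2+\frac23\le\frac83.$$

Let $I_{f,s}=\mathbf 1\{y-f(x)>s\}$. Then $\phi_{f,h}=\psi(-1)+\int_{-1}^1\psi'(s)I_{f,s}\,ds$, and $\nu$ annihilates constants. Cauchy–Schwarz gives
$$W(f,g)^2\le\frac83\int_{-1}^1\big[\nu(I_{f,s}-I_{g,s})\big]^2ds.$$
For each $(x,y)$, the two indicators differ on an interval of $s$ of length $|f(x)-g(x)|\le a$. Therefore
$$\mathbb EW(f,g)^2\le\frac{16}{3n}\int_{-1}^1\operatorname{Var}(I_{f,s}-I_{g,s})\,ds\le\frac{16a}{3n}.$$
For $W(f)$, use $\int_{-1}^1\operatorname{Var}(I_{f,s})\,ds\le1/2$ instead. ∎

**Chaining.** Let $\mathcal N_u$ be a smallest $u$-cover of $\mathcal F$. We may restrict attention to scales where it is finite, since otherwise the bounds below are trivial. Put
$$M(u)=\mathbb E\max_{f\in\mathcal N_u}W(f),\qquad c(u)=\frac{4\sqrt u+12u\sqrt{\ln N(u)}}{\sqrt n}.$$
By minimality, each $f\in\mathcal N_u$ lies within $u$ of a member of $\mathcal F$, hence within $3u$ of some $g_f\in\mathcal N_{2u}$. Also $W(f)\le W(g_f)+W(f,g_f)$. Lemma 1 and (3) thus give
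$$M(u)\le M(2u)+c(u).$$
If $u\ge1/6$, applying them directly to $W(f)$ gives $M(u)\le c(u)$. Finally, (1) gives $\mathbb E\Gamma\le4b+M(b)$. For every $0<b<1/3$, we conclude that
$$\mathbb E\Gamma\le4b+\sum_{j\ge0:\ 2^jb<1/3}c(2^jb). \tag{5}$$

For $0<\epsilon\le1/6$, average (5) over $b\in(\epsilon,2\epsilon)$ with density $1/(b\ln2)$:
$$\begin{aligned}
\mathbb E\Gamma&\le\frac1{\ln2}\Big(4\epsilon+\int_\epsilon^{1/3}\frac{c(u)}u\,du\Big)\\
&\le6\epsilon+18\int_\epsilon^{1/3}\sqrt{\frac{\ln N(u)}n}\,du+\frac7{\sqrt n}.
\end{aligned} \tag{6}$$
Here we used $1/\ln2<3/2$ and $\frac32\int_0^{1/3}4u^{-1/2}du=\sqrt{48}<7$. The case $\epsilon=0$ follows by taking a limit.

If $\epsilon>1/6$, then $6\epsilon>1\ge\max\{\Delta,\Delta_{\mathcal D}\}$. Thus both gaps have mean at most $J^*+7/\sqrt n$. Each changes by at most $2/n$ when one observation is replaced. Applying (2), with $2n$ variables for $\Delta$ and $n$ for $\Delta_{\mathcal D}$, proves both results. ∎

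### A.2 Proof of Theorem 2, except case (c)

Case (a) follows from Theorem 1, since $J^*+7/\sqrt n\le\frac34J+\frac14J$.

Suppose $N$ is replaced by $\max\{N,2\}$. Values $\epsilon>1/3$ give a trivial bound. For the other values, the interval $[1/3,1]$, which $J^*$ does not use, contributes at least $16\sqrt{(\ln2)/n}>7/\sqrt n$. This proves the last assertion of the theorem.

For (b), it suffices by (2) to show $\mathbb E\Delta\le J$. The function $\mu(u)=\min\{8,24\sqrt{\ln N(u)/n}\}$ is nonincreasing, and $J\ge\int_0^1\mu$. We may assume $J<1$, so $\mu(1/6)<8$.

Use (5) with the smallest $b\in\{2^{-j}/6:j\ge0\}$ for which $\mu(b)<8$. Then $4b=\int_0^{b/2}\mu$. If there is no smallest such $b$, let $b\to0$ along this grid. At each scale $u$ in the sum, $12u\sqrt{\ln N(u)/n}\le\int_{u/2}^u\mu$. Hence
$$\mathbb E\Gamma\le\int_0^{1/6}\mu+\frac{4}{\sqrt{6n}\,(1-2^{-1/2})}\le\int_0^{1/6}\mu+\frac{5.6}{\sqrt n}.$$
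Under (b), $N(u)\ge2$ for $u<0.45$. Thus $\int_{1/6}^1\mu\ge24(0.45-\frac16)\sqrt{(\ln2)/n}>5.6/\sqrt n$, and $\mathbb E\Gamma\le J$. ∎

### A.3 Proof of Theorem 2(c)

The idea is that an optimal test has variance bounded away from $1$, which improves the constant in the confidence term.

Put $t=\sqrt{\ln(1/\delta)}$. By (a), we may assume $J<28/\sqrt n$. Since $\Delta\le1$, we may also assume $t\le\sqrt n/2$. In particular, $n$ is large whenever $t$ is large.

**Step 1: optimal tests.** By compactness of $\mathcal H$, choose $h_f$ attaining $s=\mathrm{smCE}(f,\mathcal D)$, and write $\phi_f=\phi_{f,h_f}$. For binary $y$,
$$(y-v)^2=v(1-v)+2\big(\tfrac12-v\big)(y-v).$$
Since $v\mapsto\frac12-v$ belongs to $\mathcal H$, this gives $P\phi_f^2\le\frac14+2s$. Therefore
$$\operatorname{Var}(\phi_f)\le\min\{1,\tfrac14+2s\}-s^2\le\tfrac{55}{64}.$$

Let $\Lambda(\lambda)=\ln Pe^{\lambda(P\phi_f-\phi_f)}$ for $\lambda\ge0$. Its second derivative is the variance of $\phi_f\in[-1,1]$ under a tilted law whose density is at most $e^{2\lambda}$. Thus $\Lambda''(\lambda)\le\min\{1,\frac{55}{64}e^{2\lambda}\}$. For $0\le\lambda\le1/2$, Taylor's formula gives
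$$\Lambda(\lambda)\le\lambda^2\int_0^1(1-w)\min\{1,\tfrac{55}{64}e^w\}\,dw=\big(\tfrac12-\kappa\big)\lambda^2, \tag{7}$$
where the equality defines a universal constant $\kappa>0$.

**Step 2: a finite partition.** Put $\eta=\kappa/48$. Choose $\epsilon$ for which the expression defining $J$ is below $28/\sqrt n$. For large $t$ we have $\epsilon<3.5/\sqrt n\le\eta/2$. Then (6) gives $\mathbb E\Gamma\le28/\sqrt n$, and the integral over $[\eta/2,\eta]$ gives $12\eta\sqrt{\ln N(\eta)}\le28$.

Combine an $\eta$-cover of $\mathcal F$ with a finite $\eta$-cover of $\mathcal H$. By (1), this partitions $\{\phi_f:f\in\mathcal F\}$ into at most $K$ cells of uniform diameter at most $6\eta=\kappa/8$, with $K$ universal. Choose a member $\gamma_j$ of each cell, and let $j(f)$ index the cell of $\phi_f$. Define
$$A=\sup_{f,h}(P_n'-P)\phi_{f,h},\qquad B_j=(P-P_n)\gamma_j,\qquad R=\sup_f(P-P_n)(\phi_f-\gamma_{j(f)}).$$
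For every $f\in\mathcal F$,
$$\mathrm{smCE}(f,S_{\rm te})-\mathrm{smCE}(f,S_{\rm tr})\le A+(P-P_n)\phi_f\le A+\max_jB_j+R. \tag{8}$$
By (4), $\mathbb EA+\mathbb ER\le3\,\mathbb E\Gamma\le84/\sqrt n$.

**Step 3: tails.** The variables $A$ and $B_j$ are independent. By (2) and (7),
$$\mathbb Ee^{t\sqrt n(A-\mathbb EA+B_j)}\le e^{t^2/2}e^{(1/2-\kappa)t^2}.$$
So $A-\mathbb EA+B_j$ exceeds $(2-\kappa/2)t/\sqrt n$ with probability at most $e^{-(1+\kappa/2)t^2}$. Also by (2), $R-\mathbb ER$ exceeds $\kappa t/(4\sqrt n)$ with probability at most $e^{-2t^2}$.

Apply these bounds to (8), and again with the two samples exchanged. We obtain
$$\Pr\Big(\Delta>\frac{84+(2-\kappa/4)t}{\sqrt n}\Big)\le2Ke^{-(1+\kappa/2)t^2}+2e^{-2t^2}.$$
Once $t$ exceeds a universal constant, the threshold is at most $2t/\sqrt n$ and the right-hand side is at most $e^{-t^2}=\delta$. ∎

## Appendix B. Proof of Proposition 1

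Let $X$ be uniform on $\mathcal X=\{x_1,x_2,x_3\}$, where $x_k=k/4$, and let $Y\mid X\sim\mathrm{Ber}(X)$. For $0<\eta<1/12$, define $f_j(x_k)=x_k-\eta w_{jk}$, where
$$w_1=(1,1,1),\qquad w_2=(2,2,-1),\qquad w_3=(-1,2,2).$$
All three predictors lie within $2\eta$ of $f_1$. Under either convention for covers, $\sqrt nJ\le48\eta\sqrt{\ln3}$.

For a given $f_j$, the empirical smooth CE maximizes $\sum_km_kh_k$, where $h_k=h(f_j(x_k))$ and
$$m_k=P_n\big[(Y-f_j(X))\mathbf 1\{X=x_k\}\big]\longrightarrow\eta w_{jk}/3.$$
With probability tending to one, the maximizers for $j=1,2,3$ on both samples are
$$(1,1,1),\qquad(1,1,\tfrac34-3\eta),\qquad(\tfrac34+3\eta,1,1). \tag{9}$$
For $j=1$, this holds because all $m_k$ are eventually positive. For $j=2$, the objective is eventually
$$m_1h_1+(m_2+m_3)h_2+|m_3|(h_2-h_3),$$
with positive coefficients, and the stated feasible vector maximizes all three terms. The case $j=3$ is the same with the order reversed.

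By the central limit theorem, $\sqrt n$ times the vector of the three signed gaps converges to a centered Gaussian vector $G_\eta$. As $\eta\to0$, $G_\eta$ converges in law to a centered Gaussian vector $G$. This limit is nondegenerate. Indeed, the variables $(Y-X)\mathbf 1\{X=x_k\}$ are uncorrelated with positive variances, and the vectors (9) are linearly independent at $\eta=0$.

Thus $G$ has a bounded density on $\mathbb R^3$. With $t=\sqrt{\ln(1/\delta)}$ and a constant $C$,
$$\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \Pr\big(\text{(FN) holds}\big)\le\Pr(\|G\|_\infty\le2t)\le Ct^3.$$
For all small $t>0$, this is less than $1-e^{-t^2}=1-\delta$. ∎

**Remark.** The chaining step in [8] needs the signed gaps of $f$ and $g$ to differ by order $\|f-g\|_\infty/\sqrt n$, and this can fail. Take fair labels and the constant predictors $\frac12\pm\eta$. With probability tending to one, their gaps are $\mp\nu Y$. The difference has order $1/\sqrt n$, however small the fixed $\eta>0$ is.

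## Appendix C. Analysis based on Rademacher complexity

Here $C$ denotes a universal constant that may change from line to line. The first lemma is the one-coordinate step in the proof of vector contraction [14].

**Lemma 2.** *Let $A$ and $\varphi$ be bounded functions on a set $T$, and let $\sigma$ be a uniform sign. Let $V$ be a bounded random function on $T$ with the same law as $-V$. If $|\varphi(s)-\varphi(t)|\le\mathbb E|V(s)-V(t)|$ for all $s,t\in T$, then*
$$\mathbb E\sup_T(A+\sigma\varphi)\le\mathbb E\sup_T(A+V).$$

*Proof.* Twice the left-hand side equals
$$\sup_{s,t}\{A(s)+A(t)+\varphi(s)-\varphi(t)\}\le\mathbb E\sup_{s,t}\{A(s)+A(t)+|V(s)-V(t)|\}.$$
By symmetry in $s$ and $t$, the absolute value may be dropped. The result is $\mathbb E\sup(A+V)+\mathbb E\sup(A-V)=2\,\mathbb E\sup(A+V)$. ∎

**Lemma 3.** *For $0<\theta\le1$, there is a partition of $\mathcal H$ into at most $\exp(C\theta^{-3})$ cells such that any $h,\tilde h$ in the same cell satisfy*
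$$|h(v)(y-v)-\tilde h(\tilde v)(y-\tilde v)|\le\max\{2|v-\tilde v|,\,3\theta^2\}$$
*for all $v,\tilde v\in[0,1]$ and $y\in\{0,1\}$.*

*Proof.* We use the classical count of [12]. On an interval of length $\ell$, record $\lfloor3h/\alpha\rfloor$ along a grid of mesh $\alpha/3$, where $\alpha\le1$. Consecutive entries differ by at most one, so there are at most $(C/\alpha)3^{3\ell/\alpha}$ records. Functions with the same record differ by at most $\alpha$ on the interval.

Apply this with $\alpha=\theta^3$ on $[0,1]$, and with $\alpha=\theta^4$ on both $[0,\theta]$ and $[1-\theta,1]$. The common refinement has at most $\exp(C\theta^{-3})$ cells.

By symmetry, assume $y=1$ and $d=v-\tilde v\ge0$. Then $d\le v$, and the quantity to be bounded is at most
$$\big(|h(v)-\tilde h(v)|+d\big)(1-v)+d\le2d-dv+|h(v)-\tilde h(v)|.$$
If $d\le\theta^2$, this is at most $3\theta^2$. If $d>\theta^2$, then $dv>\theta^3$ when $v>\theta$, and $dv\ge d^2>\theta^4$ when $v\le\theta$. In both cases the expression is at most $2d$. ∎

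*Proof of Theorem 3.* Fix observations $z_i=(x_i,y_i)$. For $k\ge0$, let $\pi_k(h)$ be the cell of $h$ in Lemma 3 at $\theta_k=2^{-k}$. Using independent uniform signs $\tau_i$ and $\xi_{i,k,\pi}$, define
$$V_i(f,h)=2\tau_if(x_i)+\sum_{k\ge0}12\theta_k^2\,\xi_{i,k,\pi_k(h)}.$$
The difference $V_i(f,h)-V_i(\tilde f,\tilde h)$ is a sum of independent centered terms. By Jensen's inequality, its mean absolute value is at least $2|f(x_i)-\tilde f(x_i)|$. It is also at least $12\theta_k^2$ whenever $\pi_k(h)\ne\pi_k(\tilde h)$. Consequently,
$$|\phi_{f,h}(z_i)-\phi_{\tilde f,\tilde h}(z_i)|\le\mathbb E|V_i(f,h)-V_i(\tilde f,\tilde h)|.$$
To check this, let $k$ be the first level at which the cells differ. If $k\ge1$, apply Lemma 3 at level $k-1$, where $3\theta_{k-1}^2=12\theta_k^2$. If $k=0$, use $|\phi_{f,h}|\le1$. If the cells never differ, let $k\to\infty$ in Lemma 3.

Apply Lemma 2 successively to $i=1,\dots,n$, conditioning each time on the other terms. Then use (3) at each level:
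$$\mathbb E\sup_{f,h}\sum_i\sigma_i\phi_{f,h}(z_i)\le2\,\mathbb E\sup_f\sum_i\tau_if(x_i)+\sum_{k\ge0}12\theta_k^2\sqrt{2nC\theta_k^{-3}}.$$
The last sum is at most $C\sqrt n$.

Since $\mathcal H=-\mathcal H$, the absolute value in $\Gamma$ may be dropped. Exchanging each pair of training and test points at random preserves their joint law, so
$$\mathbb E\Delta_{\mathcal D}\le\mathbb E\Gamma\le\frac2n\,\mathbb E\sup_{f,h}\sum_i\sigma_i\phi_{f,h}(X_i,Y_i)\le4\mathfrak R_n(\mathcal F)+\frac C{\sqrt n}.$$
Applying (2) to $\Delta_{\mathcal D}$, with $n$ variables and $c=2/n$, completes the proof. ∎
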